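# Latent Variable Identifiability under the Minimality Condition: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem asserts that invertibility, independence and minimality determine every latent variable of a powerset bipartite causal model up to an invertible transformation. We show that this theorem is false, already for two observed variables with linear Gaussian mechanisms, so it has no proof at full strength. We then prove a corrected version with the same assumptions and conclusion and one added hypothesis, which is both necessary and sufficient. The proof uses Fubini's theorem and the deletion of one edge, and it treats any number of observed variables at once. We also give conditions on the individual models under which the graph and the cumulative latent variables are identifiable.

## 1 Introduction

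A learned representation can be read as a description of hidden causes only if the data determine those causes. For nonlinear generators, independence of the latent variables is too weak to ensure this (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). A common remedy is to observe several variables, each generated from only some of the latent ones.

The paper *Latent Variable Identifiability in Nonlinear Causal Models with Single-domain Data under Minimality Condition*, cited below as LVI, attaches one latent variable to each nonempty set of observed variables. Its main result (Thm. 2, with Thm. 1 as the two-variable case) states that all of them are identifiable if they are independent, jointly recoverable and minimal. The argument uses nonlinear ICA, a lemma on space-filling curves, three Jacobian computations, and an iterative reduction to the two-variable case.

**We cannot give a simpler proof of that statement, because it is false.** We determine what is missing from it and give a short proof of what is true. Our contributions are as follows.

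- We show that the assumptions of LVI determine neither the shared variables, nor the private variables, nor the graph (Section 4).
- We prove that two models satisfying those assumptions are equivalent exactly when they are built from common independent sources (Thm. 1). The proof needs no Jacobians, no ICA and no induction on the graph.
- We show what can be identified when each observed variable determines its own parents (Thm. 2), and we recover the original conclusion for scalar latent variables in that setting.

## 2 Related Works

**Multi-view identifiability.** Von Kügelgen et al. (2021), Lyu et al. (2022) and Karakasis & Sidiropoulos (2023) identify a shared variable that can be recovered from each view. Yao et al. (2024) do so for every subset of views, and theirs is the closest result to our Thm. 2. We identify the same objects, using a minimality condition in place of their alignment objective. Kong et al. (2023) study the two-view model under global invertibility and a condition on Jacobians. Identification of an independent private part is stated by Lyu et al. (2022, Thm. 2) and Yao et al. (2024, Cor. 3.10). We do not use those statements, and Proposition 4.2 shows that independence and invertibility alone cannot give such a conclusion.

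**Sources of non-uniqueness.** Our counterexamples adapt known mechanisms. Non-uniqueness of minimal splitting subspaces is classical in stochastic realization theory (Lindquist et al., 1979), and Propositions 4.1 and 5.1 use its forward and backward predictors. Measure-preserving rotations are a standard obstruction in nonlinear ICA (Hyvärinen & Pajunen, 1999). Zhang et al. (2026, Section S.3.4) similarly recode one discrete latent variable according to another that has more children. Our part is to show that such constructions satisfy the minimality condition of LVI against all nonlinear competitors.

**Proof techniques.** Our cancellation lemma is a standard fact about independence. The idea of contradicting minimality by moving a coordinate to a less widely shared variable comes from Step 2 in Appendix A.3 of LVI. The monotonicity argument for Corollary 5.2 is also known; see Brehmer et al. (2022) and Montagna & Locatello (2026).

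## 3 Preliminary

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $v=(v_1,\dots,v_n)$ be the observed random vectors, with range $\mathcal V$. We index latent variables, also called *blocks*, by nonempty sets $A\subseteq N$, which LVI encodes as binary integers. Blocks may be constant, as in LVI. Ranges have the usual properties of supports: nonempty relatively open subsets have positive probability, and the range of an independent family is the product of the individual ranges.

**Definition 3.1** (*Subvariable and equivalence*). Write $x\preceq y$ if $x=f(y)$ almost surely for a measurable $f$. Write $x\sim y$ if $x\preceq y$ and $y\preceq x$. Write $x\prec y$ if $x\preceq y$ and $y\not\preceq x$.

LVI requires $x=f(y)$ at every point of the support. Lemma A.2 shows that the two readings agree for every comparison in its assumptions and its theorem.

**Definition 3.2** (*Model*). A *model* of $v$ is a family $s=(s_A)$ with structural equations
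$$v_j=g_j([s_A: j\in A]),\qquad j\in N,\tag{1}$$
that satisfies (i) and (ii) below. It is *minimal* if it also satisfies (iii).

**Assumption 1** (*The conditions of LVI*).

- (i) [Invertibility] The map $g:s\mapsto v$ is a differentiable bijection of ranges with a differentiable inverse.
- (ii) [Independence] The blocks $s_A$ are mutually independent.
- (iii) [Hierarchical minimality] For no $A$ with $|A|\ge2$ is there a model $s'$ with $s'_A\prec s_A$ and $s'_B\sim s_B$ for all $B\supsetneq A$.

Two models with the same observed law are compared through $s=g^{-1}(v)$ and $\hat s=\hat g^{-1}(v)$, as in Appendix A.3 of LVI. The statement at issue is the following.

**Claim** (*LVI, Thms. 1 and 2*). Any two minimal models of $v$ satisfy $s_A\sim\hat s_A$ for every $A$.

**Notations.** Square brackets denote concatenation, and an empty concatenation is constant. We abbreviate $s_{\{1,2\}}$ to $s_{12}$, and similarly for other sets. In the *basis model* $n=2$ we write $z=s_{12}$. The matrix $R(\theta)$ is the rotation of the plane by the angle $\theta$.

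## 4 Counterexamples to Identifiability

### 4.1 Counterexample for the Basis Model

**Proposition 4.1** (*The shared variable is not identifiable*). *Let $e_1,\dots,e_4$ be independent standard normal variables, and let $v_1=[e_1,e_3]$ and $v_2=[e_1+e_2,e_4]$. Then*
$$
\begin{aligned}
s_1&=e_3, & z&=e_1, & s_2&=[e_2,e_4],\\
\hat s_1&=[e_1-e_2,e_3], & \hat z&=e_1+e_2, & \hat s_2&=e_4
\end{aligned}
$$
*are two minimal models, and $s_1\not\sim\hat s_1$, $z\not\sim\hat z$, $s_2\not\sim\hat s_2$.*

**Remark.** This example locates the error in LVI. Its Appendix A.3 varies one coordinate of $s$ with the others fixed, and argues that two independent blocks of $\hat s$ cannot both respond. But fixing the other coordinates is conditioning, which need not preserve independence. Here $e_1$ moves both of the independent variables $e_1+e_2$ and $e_1-e_2$. Since $z$ and $\hat z$ are both scalar, knowing the shared dimension does not help, so Corollary 5.1 of LVI fails as well.

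### 4.2 Counterexamples for the General Model

**Proposition 4.2** (*Private variables are not identifiable*). *For any $n\ge2$, let the $s_A$ be independent standard normal vectors in $\mathbb R^2$, and let $v_j=[s_A:j\in A]$. Let $\theta$ be the first coordinate of $s_N$. Put $\hat s_1=R(\theta)s_1$, and $\hat s_A=s_A$ for all other $A$. Then $s$ and $\hat s$ are minimal models, and $s_1\not\sim\hat s_1$.*

**Proposition 4.3** (*The graph is not identifiable*). *Let $\theta,x,y$ be independent standard normal variables, and let $v_1=[\theta,x,y]$, $v_2=[\theta,x]$, $v_3=\theta$. With all unlisted blocks constant,*
$$s_{123}=\theta,\quad s_{12}=x,\quad s_1=y\qquad\text{and}\qquad \hat s_{123}=\theta,\quad \hat s_{12}=R(\theta)[x,y]$$
*are two minimal models. The block $\hat s_1$ is constant, whereas $s_1$ is not.*

**Remark.** For $n=3$, Proposition 4.2 is the general synthetic model of LVI (Section 6.1), up to invertible maps of the individual $v_j$. The Claim therefore fails even when all blocks are non-constant, all dimensions are known and every $g_j$ is invertible. The three propositions are proved in Appendix A.4.

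## 5 Identifiability of Latent Variables

### 5.1 Identifiability Results under Global Invertibility

LVI tries to derive from independence that each source of randomness enters only one block. Section 4 shows that this has to be assumed.

**Assumption 2** (*Common sources*). There are mutually independent non-constant random vectors $u_1,\dots,u_d$, with $u\mapsto v$ invertible as in (i), and nonempty sets $a(k),b(k)\subseteq N$, such that for every $A$,
$$s_A\preceq[u_k:a(k)=A],\qquad \hat s_A\preceq[u_k:b(k)=A].$$

No relation between the labelings $a$ and $b$ is assumed.

**Theorem 1** (*Corrected identifiability theorem*). *Two minimal models of $v$ satisfy $s_A\sim\hat s_A$ for every $A$ if and only if they satisfy Assumption 2.*

**Sketch of proof.** Suppose the first model connects $u_k$ to $v_j$ and the second does not. The second model shows that $v_j$ does not need $u_k$. Deleting that edge from the first model shrinks one block and leaves the blocks above it unchanged, which contradicts minimality. Appendix A.2 gives the full proof.

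**Remark.** Assumption 2 is strong, but it cannot be weakened: by necessity, any extra hypothesis that makes the Claim true must imply it. It holds automatically in the following case.

**Corollary 5.1** (*Non-Gaussian sources*). *Let $s$ and $\hat s$ be minimal models with $\hat g^{-1}\circ g$ affine. If the non-constant scalar coordinates of $s$ are mutually independent and non-Gaussian, then $s_A\sim\hat s_A$ for every $A$.*

### 5.2 Identifiability Results under Local Invertibility

We now give conditions that concern one model at a time and allow arbitrary nonlinearities. Define the *cumulative variable* and the *upper variable* at $A$ by
$$t_A=[s_B:B\supseteq A],\qquad w_A=[s_B:B\supsetneq A].$$

**Assumption 3** (*Conditions on a single model*).

- (iv) [Local invertibility] $s_A\preceq v_j$ whenever $j\in A$.
- (v) [Cumulative minimality] For no $A$ with $|A|\ge2$ is there a model $s'$ with $t'_A\prec t_A$.

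For the basis model, (v) is the same as (iii).

**Theorem 2** (*Cumulative identifiability*).

*(a) For any model, (iv) implies (v), and (v) implies (iii).*

*(b) If a model $s$ satisfies (iv) and a model $\hat s$ satisfies (v), then $t_A\sim\hat t_A$ and $w_A\sim\hat w_A$ for every $A$. Moreover, $s_A$ is constant if and only if $\hat s_A$ is, so the two graphs coincide.*

**Remark.** Each block is thus identified up to a transformation that may depend on the blocks above it. Proposition 4.2 shows that this dependence cannot be removed, and Proposition 4.3 shows that (v) cannot be replaced by (iii). The next two results show that the dependence disappears in dimension one, and that (iv) is the right condition for two Gaussian views.

**Corollary 5.2** (*Scalar blocks*). *In Thm. 2(b), suppose that $\mathcal V$ is connected. Then $s_A\sim\hat s_A$ whenever both are real-valued.*

**Proposition 5.1** (*Necessity of local invertibility*). *Let $n=2$ and let $v$ be centered Gaussian. All minimal models have equivalent shared variables if and only if some model satisfies (iv).*

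## 6 Conclusion

Invertibility, independence and minimality do not identify the latent variables of a powerset bipartite model. Minimality decides which observed variables each independent source feeds, and deleting one edge proves this. It does not decide what the sources are. Under local invertibility, a cumulative form of minimality identifies the graph, and identifies each block given the blocks above it.

**Limitations.** Each of our identifiability results adds a hypothesis to those of LVI, as Section 4 forces. Assumption 2 concerns a pair of models and cannot be checked on one fitted model. We do not treat estimation from finite samples.

## References

- [LVI] *Latent Variable Identifiability in Nonlinear Causal Models with Single-domain Data under Minimality Condition.* Manuscript.
- J. Brehmer, P. de Haan, P. Lippe, T. Cohen. Weakly supervised causal representation learning. NeurIPS, 2022.
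- G. Darmois. Analyse générale des liaisons stochastiques. *Rev. Inst. Internat. Statist.* 21, 1953.
- A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.
- P. A. Karakasis, N. D. Sidiropoulos. Revisiting deep generalized canonical correlation analysis. arXiv:2312.13455, 2023.
- L. Kong, B. Huang, F. Xie, E. Xing, Y. Chi, K. Zhang. Identification of nonlinear latent hierarchical models. NeurIPS, 2023.
- A. Lindquist, G. Picci, G. Ruckebusch. On minimal splitting subspaces and Markovian representations. *Math. Systems Theory* 12, 1979.
- F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. ICML, 2019.
- Q. Lyu, X. Fu, W. Wang, S. Lu. Understanding latent correlation-based multiview learning and self-supervision: an identifiability perspective. ICLR, 2022.
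- F. Montagna, F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.
- V. P. Skitovich. On a property of the normal distribution. *Dokl. Akad. Nauk SSSR* 89, 1953.
- J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. NeurIPS, 2021.
- D. Yao et al. Multi-view causal representation learning with partial observability. ICLR, 2024.
- W. Zhang, Y. Wang, Y. Gu. Discrete causal representation learning. arXiv:2603.25017, 2026.

## A Appendix

### A.1 Lemmas for Thms. 1 and 2

For a finite family $(u_k)$, write $u_I=[u_k:k\in I]$.

**Lemma A.1** (*Cancellation*). *If $x\preceq[p,y]$ and $y$ is independent of $[x,p]$, then $x\preceq p$.*

**Proof.** Let $x=f(p,y)$ almost surely. The joint law of $[x,p]$ and $y$ is a product. By Fubini's theorem, for almost every value $y_0$ we have $x=f(p,y_0)$ almost surely. $\square$

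Taking $p$ constant shows that a function of $y$ that is independent of $y$ is constant.

The next lemma reconciles Definition 3.1 with the pointwise definition of LVI.

**Lemma A.2** (*Null sets*). *Let $(u_k)$ be an independent family with $u\mapsto v$ invertible as in (i), and let $x$ be a continuous function of $v$. Then $x\preceq u_I$ if and only if $x=f(u_I)$ throughout the support of $(x,u_I)$ for some function $f$. Such an $f$ is continuous.*

**Proof.** Write $x=F(u_I,u_{I^c})$ with $F$ continuous. If $x\preceq u_I$, independence gives $F(p,y)=F(p,y')$ for almost every $(p,y,y')$. Such triples are dense, so the equality holds for all triples. Hence $x=f(u_I)$ everywhere, with $f=F(\cdot,y_0)$. The graph of $f$ is relatively closed, so it contains the support.

Conversely, every attained value of $(x,u_I)$ lies in the support. So any $f$ as in the statement equals $F(\cdot,y_0)$, which is continuous and hence measurable. $\square$

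### A.2 Proof of Thm. 1

**Proof.** If $s_A\sim\hat s_A$ for every $A$, take the non-constant blocks of $s$ as the sources, each labeled by its own index in both $a$ and $b$.

Conversely, let Assumption 2 hold. By invertibility,
$$[u_k:a(k)=A]\preceq s\preceq\big[s_A,\,[u_k:a(k)\ne A]\big].$$
Cancelling the last group by Lemma A.1 gives $s_A\sim[u_k:a(k)=A]$. Likewise $\hat s_A\sim[u_k:b(k)=A]$. It remains to show that $a=b$.

Suppose that $j\in a(k)\setminus b(k)$, and put $A=a(k)$. Define $a'(k)=A\setminus\{j\}$, and $a'(l)=a(l)$ for $l\ne k$. We claim that
$$v_i\preceq[u_l:i\in a'(l)]\qquad\text{for every } i\in N.\tag{2}$$
For $i\ne j$, this follows from equation (1) for $s$. For $i=j$, equation (1) for $\hat s$ gives $v_j\preceq[u_l:l\ne k]$. So $u_k$ is independent of $v_j$ and the other sources jointly, and Lemma A.1 cancels it from $v_j\preceq[u_l:j\in a(l)]$.

If $a'(k)$ were empty, (2) would give $u_k\preceq v\preceq[u_l:l\ne k]$, and $u_k$ would be constant. Hence $|A|\ge2$, and by (2) the regrouping $s'_B=[u_l:a'(l)=B]$ of $u$ is a model. It has $s'_B\sim s_B$ for all $B\supsetneq A$. It also has $s'_A\prec s_A$, because the removed source $u_k$ is non-constant and independent of $s'_A$. This contradicts (iii).

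Thus $a(k)\subseteq b(k)$ for every $k$, and $a=b$ by symmetry. $\square$

### A.3 Proof of Thm. 2

**Proof.** For an independent family $(u_k)$, the relations $x\preceq u_I$ and $x\preceq u_J$ imply $x\preceq u_{I\cap J}$. Indeed, $u_{I\setminus J}$ is independent of $[x,u_{I\cap J}]\preceq u_J$, so it cancels.

Let $s$ satisfy (iv), and let $s'$ be any model. For each $j\in A$ we have $t_A\preceq v_j\preceq[s'_B:j\in B]$. Intersecting over $j\in A$ gives
$$t_A\preceq t'_A.\tag{3}$$

**Part (a).** By (3), condition (iv) implies (v). Now assume (v), let $|A|\ge2$, and let $s'$ be a model with $s'_A\preceq s_A$ and $w'_A\sim w_A$. Then $t'_A\preceq t_A$, so (v) gives $s_A\preceq t'_A\sim[s'_A,w_A]$. Cancelling $w_A$ gives $s_A\preceq s'_A$, which proves (iii).

**Part (b).** For $|A|\ge2$, (3) and condition (v) for $\hat s$ give $t_A\sim\hat t_A$. Since $w_A\sim[t_B:B\supsetneq A]$, it follows that $w_A\sim\hat w_A$ for every $A$.

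Let $A=\{j\}$ and $y=[\hat s_B:j\notin B]$. Each $v_i$ with $i\ne j$ is a function of $[\hat w_A,y]$, and $\hat w_A\sim w_A\preceq v_j$. Hence $\hat t_A\preceq v\preceq[v_j,y]$. Since $y$ is independent of $[\hat t_A,v_j]$, it cancels, and $\hat t_A\preceq v_j\preceq t_A$. The reverse relation is (3).

Finally, $s_A$ is constant exactly when $t_A\preceq w_A$, and the same holds for $\hat s$. $\square$

### A.4 Proofs of Propositions 4.1–4.3

**Proof of Proposition 4.1.** In each family the blocks are jointly Gaussian and uncorrelated, hence independent. Each family is related to $v$ by a linear bijection of $\mathbb R^4$. Equation (1) is immediate for $s$, and holds for $\hat s$ because $e_1=\tfrac12(\hat z+(e_1-e_2))$.

In any basis model $s'$, linear or not, $v_1$ and $v_2$ are conditionally independent given $z'$. Therefore, for integrable $v$,
$$z'\preceq v_1\quad\Longrightarrow\quad \mathbb E[v_2\mid v_1]=\mathbb E[v_2\mid v_1,z']=\mathbb E[v_2\mid z']\preceq z',\tag{4}$$
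and the same holds with the indices exchanged.

Here $z\preceq v_1$ and $\mathbb E[v_2\mid v_1]=[z,0]$, so $z'\preceq z$ forces $z\preceq z'$. Likewise $\hat z\preceq v_2$ and $\mathbb E[v_1\mid v_2]=[\hat z/2,0]$, so $z'\preceq\hat z$ forces $\hat z\preceq z'$. Both models are therefore minimal.

The three non-equivalences follow from
$$\operatorname{Var}(e_1-e_2\mid s_1)=2,\qquad \operatorname{Var}(\hat z\mid z)=1,\qquad \operatorname{Var}(e_2\mid\hat s_2)=1.\qquad\square$$

**Proof of Proposition 4.2.** Given all the other blocks, $\hat s_1$ is standard normal, so $\hat s$ satisfies (ii). The identity $s_1=R(-\theta)\hat s_1$ gives (i) and (1). Both models satisfy (iv), so both are minimal by Thm. 2(a). Given $s_1\ne0$, the variable $R(\theta)s_1$ is not almost surely constant. Hence $\hat s_1\not\preceq s_1$. $\square$

**Proof of Proposition 4.3.** The family $s$ is a model satisfying (iv), so it is minimal. Put $r=\hat s_{12}$. As above, $r$ is independent of $\theta$, and $[x,y]=R(-\theta)r$ shows that $\hat s$ is a model. Constant blocks cannot shrink, so (iii) needs checking at only two sets.

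At $\{1,2,3\}$, relation (3) gives $\theta\preceq s'_{123}$ for every model $s'$.

At $\{1,2\}$, let $s'$ be a model with $s'_{12}\preceq r$ and $s'_{123}\sim\theta$. By (3), $x\preceq[s'_{12},\theta]$. So for some measurable $f$,
$$r_1\cos\theta+r_2\sin\theta=x=f(s'_{12},\theta)\quad\text{almost surely.}$$
Since $\theta$ is independent of $[r,s'_{12}]$, Fubini's theorem gives $r_1\cos\alpha+r_2\sin\alpha\preceq s'_{12}$ for almost every $\alpha\in\mathbb R$. Choose two such angles that differ modulo $\pi$. The two linear forms determine $r$, so $r\preceq s'_{12}$, and $\hat s$ is minimal. $\square$

### A.5 Proofs of Corollaries 5.1 and 5.2

**Proof of Corollary 5.1.** We use the theorem of Darmois (1953) and Skitovich (1953): if $u_1,\dots,u_d$ are independent real random variables and $\sum_k\alpha_ku_k$ is independent of $\sum_k\beta_ku_k$, then every $u_k$ with $\alpha_k\beta_k\ne0$ is Gaussian.

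Take the non-constant coordinates of $s$ as the sources. The blocks of $\hat s$ are independent affine functions of them, so each source has a nonzero coefficient in at most one block. Thus Assumption 2 holds, and Thm. 1 applies. $\square$

**Proof of Corollary 5.2.** By Thm. 2(b), we may assume that both blocks are non-constant. Their ranges are intervals, because $\mathcal V$ is connected. Their distribution functions $F$ and $\hat F$ are strictly increasing on these intervals.

By Thm. 2(b) and Lemma A.2, $\hat s_A=h(w_A,s_A)$ everywhere, with $h$ continuous. Likewise, $s_A$ is everywhere a function of $[\hat w_A,\hat s_A]$, and $\hat w_A$ is everywhere a function of $w_A$. So each $h(w,\cdot)$ is injective, hence strictly monotone. The direction does not depend on $w$, since $h$ is continuous and the range of $w_A$ is connected. Replacing $\hat s_A$ by $-\hat s_A$ if necessary, we take it to be increasing.

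Both $s_A$ and $\hat s_A$ are independent of $w_A\sim\hat w_A$. So for almost every $w$, the variable $h(w,s_A)$ has distribution function $\hat F$. For such $w$ and every $x$ in the range of $s_A$,
$$\hat F(h(w,x))=\Pr\big(h(w,s_A)\le h(w,x)\big)=F(x).$$
Thus $\hat F(\hat s_A)=F(s_A)$ almost surely, and $s_A\sim\hat s_A$. $\square$

### A.6 Proof of Proposition 5.1

**Proof.** If some model satisfies (iv), Thm. 2(b) shows that its shared variable is equivalent to that of every minimal model, since (iii) and (v) coincide for $n=2$.

For the converse, put
$$z=\mathbb E[v_2\mid v_1],\qquad s_1=v_1-\mathbb E[v_1\mid z],\qquad s_2=v_2-z.$$
These are uncorrelated linear functions of $v$, hence independent. The linear equations $v_1=s_1+\mathbb E[v_1\mid z]$ and $v_2=z+s_2$ show that they form a model, and this model is minimal by (4). Exchanging the indices gives a minimal model with $\hat z=\mathbb E[v_1\mid v_2]\preceq v_2$.

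If $z\sim\hat z$, then $z$ is a function of each of $v_1$ and $v_2$. Hence $s_1\preceq v_1$ and $s_2\preceq v_2$, and $s$ satisfies (iv). $\square$
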